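# The Price of Hidden Groups: Tight Lower Bounds for Agnostic Multicalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when multicalibration remains possible if the predictor cannot observe group membership. Haghtalab, Jordan and Zhao call this problem agnostic multicalibration. They state that, given each covariate's membership probabilities, game dynamics match the best achievable multi-accuracy error at a cost independent of the domain size $N$. We show that no predictor need meet this baseline, and that assuming a solution exists does not help. For arbitrary overlapping groups, we prove a dichotomy for distributions that admit a perfectly multicalibrated predictor. If the membership probabilities satisfy an explicit linear independence condition, the sample complexity does not depend on $N$. Otherwise it is $\Theta(N/\varepsilon^2)$, the cost of learning the entire distribution. A binary attribute falls in the hard case unless the covariate determines it or is independent of it. We also identify a baseline that game dynamics do attain, and show that improving it by any constant factor raises the sample complexity to linear in $N$.

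## 1 Introduction

Multicalibration [HKRR18] asks a predictor to be calibrated on each of many groups. Its appeal rests on two facts: a solution always exists, and one can be learned from a number of samples that does not grow with the domain. Both facts concern groups that can be read off the covariate. In fairness applications, however, the attributes that define the groups are often withheld from the predictor.

Haghtalab, Jordan and Zhao [HJZ23] formalize this situation as *agnostic multicalibration*. The learner knows how likely each covariate is to belong to each group, but its predictor sees only the covariate. They argue that competing with the best predictor is too expensive, and compete instead with the best achievable multi-accuracy error. Their Theorems 5.12 and 5.13 state that game dynamics reach this baseline at a domain-independent cost. This would improve on uniform convergence [SCM20] by a factor of roughly the domain size $N$.

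We ask how far any guarantee of this kind can go. Our approach starts from a distribution on which a strategy of the maximizing player certifies that all predictors are miscalibrated. We write this distribution as an average of small perturbations, each of which has a perfectly multicalibrated predictor. Until a learner has gathered information about a constant fraction of the domain, the same certificate applies to its output.

We make three contributions, summarized in Table 1.

**1) The multi-accuracy baseline is unattainable.** Example 2.2 is a population of three individuals with an exactly multi-accurate predictor, on which every predictor has multicalibration error $\Omega(1/\lambda)$ for $\lambda$ bins. This is the order of the error of a random guess. The two theorems cited above are therefore false as stated. The example does not affect the results of [HJZ23] on visible groups.

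**2) A baseline with an optimal constant.** The dynamics of [HJZ23] do attain a larger quantity, which we call the *disagreement baseline* (Theorem 4.1). Suppose that it is at most $\Delta$ and that a perfect predictor exists. Then error $1.01\Delta$ has domain-independent cost, while error $0.99\Delta$ requires $\Theta(N/\Delta^2)$ samples (Theorem 4.2). This holds with two groups, even when all covariates but one reveal the group.

**3) A dichotomy.** Our main result classifies every collection of membership probabilities, over any number of overlapping groups, as *decoupled* or *coupled*. In the decoupled case, the existence of a multi-accurate predictor suffices for domain-independent learning (Theorem 5.1). In the coupled case, uniform convergence is optimal even when a perfect predictor exists, and exponentially many statistical queries do not help (Theorem 5.3).

| Target error | Assumption | Previous results | Our results | Reference |
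|---|---|---|---|---|
| Multi-accuracy baseline $+\ \varepsilon$ | None | Stated attainable [HJZ23] | Unattainable | Ex. 2.2 |
| Min-max baseline $+\ \varepsilon$ | None | $\tilde O(N/\varepsilon^2)$ [SCM20], $\Omega(N)$ [HJZ23] | $\Theta(N/\varepsilon^2)$ | Thm 5.3 |
| $(1+\gamma)\Delta$ | Disagreement $\le\Delta$ | | $O(\ln(m\lambda)/(\gamma\Delta)^2)$ | Thm 4.1 |
| $(1-\gamma)\Delta$ | Realizable, disagreement $\le\Delta$ | | $\Theta_\gamma(N/\Delta^2)$ | Thm 4.2 |
| $\varepsilon$ | Realizable, decoupled | Known for visible groups | $O(\ln(m\lambda)/\varepsilon^2)$ | Thm 5.1 |
| $\varepsilon$ | Realizable, coupled | | $\Theta(N/\varepsilon^2)$ | Thm 5.3 |

*Table 1: Sample complexity with $N$ covariates, $m$ groups and $\lambda$ bins, at constant confidence. "Realizable" means that a perfectly multicalibrated predictor exists. Constants in $\Theta(\cdot)$ depend on the membership model, but not on $\lambda$.*

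### 1.1 Related Work

The closest lower bound is Proposition 5.9 of [HJZ23]. It states that $\Omega(N)$ samples are needed to come within a fixed constant of the min-max baseline, on one instance where that baseline is positive. We borrow its idea of hiding a random half of the domain. In that instance, the difficulty is to spread unavoidable error over the bins, which is the behavior that the multi-accuracy baseline was meant to exclude. Our bounds hold when both baselines are zero, have the optimal dependence on $\varepsilon$, and cover every membership model for which such a bound is true. The matching upper bound is a uniform convergence argument in the style of Shabat, Cohen and Mansour [SCM20].

For polynomially many visible groups, the sample complexity of multicalibration in expected calibration error is $\tilde\Theta(\varepsilon^{-3})$ [CLNR26], also for deterministic predictors [NR26]. These rates do not depend on $N$. For hidden groups, Liu, Simchowitz and Hardt [LSH19] bound a score's group miscalibration by its excess risk over the group-aware Bayes predictor. Bharti et al. [BCYS25] bound it using the error of a proxy for the group. These works concern the error of a given predictor, while we study the cost of finding a better one.

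Our tools are classical. They are weak duality, Assouad's hypercube [Ass83], and the device of answering statistical queries [Kea98] from a reference distribution [FGRVX17].

## 2 Preliminaries

Let $\mathcal X$ be a set of $N$ covariates. A datapoint is a triple $(x,z,y)$, where $x\in\mathcal X$, the vector $z\in\{0,1\}^m$ records membership in $m$ groups, and $y\in\{0,1\}$ is the label. For a data distribution $D$, write
$$w(x)=\mathbb E[z\mid x],\qquad u(x)=\mathbb E[yz\mid x].$$
The *residual* of the prediction $v$ at $x$ is the vector $u(x)-v\,w(x)=\mathbb E[(y-v)z\mid x]$. A deterministic predictor is a map $h:\mathcal X\to[0,1]$. A non-deterministic predictor $p$ is a distribution over such maps.

For $\lambda\ge2$, the *bins* are $[0,1/\lambda),\dots,[1-1/\lambda,1]$. We often use the bin edge $v_0=\lfloor\lambda/2\rfloor/\lambda\in[1/3,1/2]$ and the harmonic number $H_\lambda\le3\ln\lambda$.

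### 2.1 Agnostic Multicalibration

**Definition 2.1.** For a finite set $\Psi$ of functions $[0,1]\to[0,1]$, let
$$\mathrm{err}_\Psi(p;D)=\max_{\psi\in\Psi}\Big\|\mathbb E_{(x,z,y)\sim D,\,h\sim p}\big[(y-h(x))\,\psi(h(x))\,z\big]\Big\|_\infty .$$
The *multicalibration error* $\mathrm{err}_\lambda$ is the case where $\Psi$ consists of the bin indicators. A deterministic $h$ is *perfect* if $\mathbb E[(y-v)\,1[h(x)=v]\,z]=0$ for every $v$. We call $D$ *realizable* if it has a perfect predictor.

A perfect predictor has zero error for every $\Psi$. The min-max and multi-accuracy baselines are
$$B_{\rm mm}(D)=\inf_p\ \mathrm{err}_\lambda(p;D),\qquad B_{\rm ma}(D)=\min_h\big\|\mathbb E[(y-h(x))z]\big\|_\infty .$$
Both vanish on realizable distributions.

The multi-class definition of [HJZ23] bins both coordinates of $(1-h,h)$, which places grid points in cells of their own. Each of our bins is a union of at most three such cells. Our lower bounds on the error therefore carry over with a loss of at most a factor of three.

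**Example 2.2.** Let there be two disjoint groups $A$ and $B$. Let $D$ be uniform on the three (covariate, group, label) triples
$$(1,A,1),\qquad(1,B,0),\qquad(2,A,0).$$
Then $B_{\rm ma}(D)=0$, but $B_{\rm mm}(D)\ge 1/(18\lambda)$ for every $\lambda\ge2$.

*Proof.* The predictor $h(1)=0$, $h(2)=1$ is exactly multi-accurate. Now let $p$ have error $\varepsilon$, and fix a bin $I$. Subtracting the constraint for $B$ from the constraint for $A$ gives
$$\Pr(h(1)\in I)\le 6\varepsilon+\mathbb E\big[h(2)\,1[h(2)\in I]\big].$$
If $I$ lies below $v_0$, the last term is at most $\frac12\Pr(h(2)\in I)$. For every other bin, the constraint for $B$ and the bound $v_0\ge1/3$ give $\Pr(h(1)\in I)\le9\varepsilon$. Summing over bins yields $1\le\frac12+9\lambda\varepsilon$. ∎

Predicting a uniformly random number has error at most $1/\lambda$ on every distribution, so this gap has the largest possible order. The step that fails in the proof of Theorem 5.12 of [HJZ23] is the comparison of its baseline $B^*$ with $B_{\rm ma}$. That step removes a level-set indicator from a signed expectation, but residuals that cancel over the whole domain need not cancel on a level set.

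### 2.2 Membership Models and Learners

**Definition 2.3.** A *type* is a distribution $\omega$ on $\{0,1\}^m$. We write $w_\omega$ for its mean and $E_\omega\subseteq\mathbb R^m$ for the linear span of its support. A *membership model* is a set $\Omega$ of types. We call $D$ an *$\Omega$-distribution* if, for every $x$, the law of $z$ given $x$ belongs to $\Omega$.

Changing the prediction at a covariate of type $\omega$ moves its residual only along $w_\omega$. Changing the label distribution can move it in any direction of $E_\omega$. The next definition asks whether different types can cancel one another in a direction that the predictor does not control.

**Definition 2.4.** For a line $\ell$ through the origin, let $E_\ell$ be the sum of the spaces $E_\omega$ over all $\omega\in\Omega$ with $0\ne w_\omega\in\ell$. The model $\Omega$ is *decoupled* if
$$E_\ell\cap\sum_{\ell'\ne\ell}E_{\ell'}\subseteq\ell\qquad\text{for every line }\ell .$$
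Otherwise it is *coupled*.

The following cases can be read off the definition.

- *Visible groups.* Every type is a point mass, so $E_\ell\subseteq\ell$ and the model is decoupled.
- *A categorical attribute.* Here $z$ is a standard basis vector, and the model is coupled exactly when two distinct types have overlapping supports. For a binary attribute, the model is decoupled only if it has a single type or all its types are point masses.
- *A hidden fair coin and one visible group.* Take the groups heads, tails and a proper nonempty subset of $\mathcal X$. The types have means $(\frac12,\frac12,1)$ and $(\frac12,\frac12,0)$, and both spans contain $(1,-1,0)$. The model is coupled, although the coin is independent of $x$.

As in [HJZ23], the learner knows the type of each covariate, and its samples include $z$. In our lower bounds it knows the whole law of $(x,z)$ and has two further resources.

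- A *statistical query* of tolerance $\alpha$ is a function $f(x,z,y)\in[-1,1]$. It is answered adversarially with a number within $\alpha$ of $\mathbb E_D f$.
- *Advice* is a bit string that may depend on $D$, the samples and the learner's coins.

These resources cover the *agnostic learning oracle* of [HJZ23]. Given $h$, this oracle returns a sign, group and bin whose violation is within $\alpha$ of the largest. A call can be simulated by $m\lambda$ queries of tolerance $\alpha/2$. Even when $\alpha=0$, its reply amounts to $\lceil\log_2(2m\lambda)\rceil$ bits of advice.

**Fact 2.5 (Uniform convergence).** With $O((N+\ln(m/\delta))/\varepsilon^2)$ samples and with probability $1-\delta$, one can find a predictor whose error is within $\varepsilon$ of the best possible. This holds for every $\Psi$, both for deterministic and for non-deterministic predictors.

*Proof.* For each group $i$, the triple $(x,z_i,y)$ takes at most $4N$ values. Its empirical law on $n$ samples thus has expected $\ell_1$ error at most $\sqrt{4N/n}$. By McDiarmid's inequality and a union bound, all $m$ of these errors are at most $\varepsilon/3$ with probability $1-\delta$. Every violation is the mean of a $[-1,1]$-valued function of one such triple. An $\varepsilon/3$-minimizer of the empirical error therefore suffices. ∎

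## 3 Tools for Proving Lower Bounds

**Certificates.** A *certificate* is a function $\Theta(v)=\sum_{\psi\in\Psi}\psi(v)\theta_\psi$ with coefficients $\theta_\psi\in\mathbb R^m$. Its norm is $\|\Theta\|=\sum_\psi\|\theta_\psi\|_1$. Up to scaling, it is a mixed strategy of the maximizing player in the multicalibration game. For a predictor $p$, define
$$f_p(x,z,y)=\mathbb E_{h\sim p}\big[(y-h(x))\ \Theta(h(x))\cdot z\big].$$

**Fact 3.1.** We have $|f_p|\le\|\Theta\|$, and for every $D$,
$$\mathbb E_{x,h}\big[\Theta(h(x))\cdot(u(x)-h(x)w(x))\big]=\mathbb E_Df_p\le\|\Theta\|\ \mathrm{err}_\Psi(p;D).$$

*Proof.* The equality follows by conditioning on $x$ and $h$. Both inequalities follow by expanding $\Theta$ and applying Hölder's inequality. ∎

**Cubes.** The next lemma transfers a certificate from one distribution to its perturbations.

**Definition 3.2.** An *$(M,\zeta)$-cube* with center $D_0$ is a family of probability distributions
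$$D_\sigma=\Big(1+\sum_{j=1}^M\sigma_j\xi_j\Big)D_0,\qquad\sigma\in\{\pm1\}^M,$$
where the functions $\xi_j(x,z,y)$ satisfy $|\xi_j|\le\zeta$ and have disjoint supports, each of $D_0$-mass at most $1/M$.

We write $\mathbb E_\sigma$ and $\mathbb E_0$ for the corresponding expectations, and $\|f\|_2^2=\mathbb E_0f^2$.

**Lemma 3.3.** Fix an $(M,\zeta)$-cube and $\kappa>0$, and let $R=\kappa^2M/12$. Consider an algorithm that uses at most $R/\zeta^2$ samples, $R$ bits of advice and $e^R$ statistical queries of tolerance $\kappa\zeta$, and outputs a real function $f(x,z,y)$. There are a $\sigma$ and a valid rule for answering queries such that, on $D_\sigma$, with probability at least $1-2e^{-\kappa^2M/8}$,
$$|\mathbb E_\sigma f-\mathbb E_0f|\le\kappa\zeta\|f\|_2.\tag{1}$$

*Proof.* We prove the probability bound for a uniformly random $\sigma$, which suffices.

First fix a function $f$. Then $\mathbb E_\sigma f-\mathbb E_0f=\sum_j\sigma_ja_j$, where $a_j=\mathbb E_0[\xi_jf]$. By Cauchy–Schwarz, $a_j^2\le(\zeta^2/M)\,\mathbb E_0[f^2\,1[\xi_j\ne0]]$, and so $\sum_ja_j^2\le\zeta^2\|f\|_2^2/M$. By Hoeffding's inequality, (1) fails with probability at most $2e^{-\kappa^2M/2}$.

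Answer a query $f$ with $\mathbb E_0f$ if this is within tolerance, and with $\mathbb E_\sigma f$ otherwise. Fix the algorithm's coins. We may assume that it draws all $n\le R/\zeta^2$ samples at the start and receives advice of a fixed length.

For a sample $\mathbf s$, run the algorithm once with each possible advice string, answering every query $f$ with $\mathbb E_0f$. Let $\mathcal F(\mathbf s)$ be the set of all queries and outputs in these runs. This set is defined without reference to $\sigma$, and its size is at most $2^R(e^R+1)\le2e^{2R}$.

Let $\mathcal B$ be the set of pairs $(\sigma,\mathbf s)$ for which some member of $\mathcal F(\mathbf s)$ violates (1). Queries have $\|f\|_2\le1$. Outside $\mathcal B$, induction on the queries therefore shows that the true run is one of the runs above, so its output satisfies (1).

If $\mathbf s\sim D_0^n$ independently of $\sigma$, a union bound shows that $\mathcal B$ has probability at most $4e^{2R-\kappa^2M/2}$. The true joint law of $(\sigma,\mathbf s)$ has a density with respect to this product law. Its second moment is
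$$\Big(1+\sum_j\mathbb E_0\xi_j^2\Big)^n\le e^{n\zeta^2}\le e^R.$$
By Cauchy–Schwarz, the true probability of $\mathcal B$ is at most $(4e^{3R-\kappa^2M/2})^{1/2}=2e^{-\kappa^2M/8}$. ∎

## 4 The Disagreement Baseline

### 4.1 What Game Dynamics Achieve

Let $\hat w(x)=w(x)/\|w(x)\|_\infty$, with $\hat w(x)=0$ when $w(x)=0$. A *class* is a level set of $\hat w$. The *disagreement baseline* is
$$B_{\rm dis}(D)=\min_h\max_{A}\big\|\mathbb E[(y-h(x))\,1[x\in A]\,z]\big\|_\infty,$$
where $A$ ranges over unions of classes.

Taking $A=\mathcal X$ shows that $B_{\rm ma}\le B_{\rm dis}$. The baseline is zero when $y$ and $z$ are independent given $x$, and in particular when the groups are visible.

The next theorem is what the argument of [HJZ23] yields once the level-set indicator is retained. The dynamics and the pointwise no-regret learner are theirs. We use gradient descent [Zin03] and normalize the updates so that the iterates are constant on classes.

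**Theorem 4.1.** Fix $\Psi$ and $\varepsilon,\delta\in(0,1/2)$. With probability $1-\delta$, the following dynamics return a predictor with $\mathrm{err}_\Psi\le B_{\rm dis}(D)+\varepsilon$.

(a) Against a no-regret adversary, they use $O(\ln(m|\Psi|/\delta)/\varepsilon^2)$ samples and return a non-deterministic predictor.

(b) Against a best-responding adversary, they use $O(1/\varepsilon^2)$ oracle calls and $O(\ln(1/(\varepsilon\delta))/\varepsilon^2)$ samples, and return a deterministic predictor.

> **Dynamics.** An objective is a triple $o=(s,i,\psi)\in\{\pm1\}\times[m]\times\Psi$. Its value is $\mathcal L_o(h)=s\,\mathbb E[(y-h(x))\psi(h(x))z_i]$. Start from $h^{(1)}\equiv\frac12$. In round $t\le T$, the adversary picks a mixture $q^{(t)}$ of objectives, and the learner sets
> $$g^{(t)}(x)=\mathbb E_{(s,i,\psi)\sim q^{(t)}}\big[s\,\psi(h^{(t)}(x))\,\hat w_i(x)\big],\qquad h^{(t+1)}=\mathrm{clip}_{[0,1]}\big(h^{(t)}+g^{(t)}/\sqrt T\big).$$
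> In (a), the adversary runs Hedge on one fresh sample per round, and the output is uniform over the iterates. In (b), $q^{(t)}$ is the reply of an oracle of accuracy $\varepsilon/4$, and the output is the iterate with the smallest estimate of $\mathcal L_{q^{(t)}}(h^{(t)})$.

*Proof.* Let $h^*$ attain $B_{\rm dis}$. Since $|g^{(t)}|\le1$, at every $x$ we have
$$(h^{(t+1)}-h^*)^2\le(h^{(t)}-h^*)^2-\tfrac2{\sqrt T}\,g^{(t)}(h^*-h^{(t)})+\tfrac1T .$$
Summing over rounds gives $\sum_tg^{(t)}(h^*-h^{(t)})\le\sqrt T$. Adding and subtracting $h^*$ gives
$$\mathcal L_{q^{(t)}}(h^{(t)})=\mathbb E\big[\|w(x)\|_\infty\, g^{(t)}(h^*-h^{(t)})\big]+\mathbb E_{(s,i,\psi)\sim q^{(t)}}\Big[s\,\mathbb E\big[(y-h^*)\psi(h^{(t)})z_i\big]\Big].$$
By induction, $h^{(t)}$ is constant on classes. Hence $\psi(h^{(t)})$ is a convex combination of indicators of unions of classes, and the second term is at most $B_{\rm dis}$. Therefore
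$$\frac1T\sum_t\mathcal L_{q^{(t)}}(h^{(t)})\le B_{\rm dis}+\frac1{\sqrt T}.\tag{2}$$

In (a), both $h^{(t)}$ and $q^{(t)}$ are determined before the $t$-th sample is drawn. The regret bound of Hedge [FS97] and Azuma's inequality show that, with probability $1-\delta$, the quantity $\max_o\frac1T\sum_t\mathcal L_o(h^{(t)})$ exceeds the left side of (2) by $O(\sqrt{\ln(m|\Psi|/\delta)/T})$. This quantity is the error of the output.

In (b), take $T=\lceil16/\varepsilon^2\rceil$ and estimate all $T$ values to within $\varepsilon/4$ on a fresh sample. By (2), the selected iterate has value at most $B_{\rm dis}+3\varepsilon/4$. By the oracle's guarantee, its error is at most $\varepsilon/4$ larger. ∎

### 4.2 The Constant Is Optimal

Theorem 4.1 gains nothing from residuals that cancel across classes, although a perfect predictor may rely on such cancellation. We now show that, in the worst case, no learner can gain a constant fraction of the baseline without paying for the whole domain.

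**Theorem 4.2.** Let $\Omega$ be a coupled model for a binary attribute, and let $\gamma\in(0,1)$. There is a constant $c=c(\Omega,\gamma)>0$ such that the following holds for all $\lambda\ge2$, $N\ge1/c$ and $0<\Delta\le c/(\lambda\ln\lambda)$.

Consider a learner that uses at most $cN/\Delta^2$ samples, $cN$ bits of advice and $e^{cN}$ statistical queries of tolerance $\gamma\Delta$. On some realizable $\Omega$-distribution with $B_{\rm dis}\le\Delta$, its output has $\mathrm{err}_\lambda>(1-\gamma)\Delta$ with probability at least $1-2e^{-cN}$.

*Proof.* We identify types with their means. Since $\Omega$ is coupled, it contains a type $w=(w_1,w_2)$ with positive coordinates and a type $w'\ne w$. Set
$$d=w_1'-w_1,\qquad\pi=\frac\gamma2,\qquad\tau=\frac{2\Delta}{\pi|d|},\qquad\eta=\frac{\pi\tau}{2(1-\pi)},\qquad v_1=v_0-\tau .$$

> **Construction.** One covariate $x_0$ has mass $1-\pi$ and type $w$. In group $i$, its label has mean $v_1+\eta w_i'/w_i$, so that $u(x_0)=v_1w+\eta w'$.
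>
> The remaining mass $\pi$ is uniform on covariates $(j,s)\in[M]\times\{\pm1\}$ of type $w'$, where $M=\lfloor(N-1)/2\rfloor$. Under $D_\sigma$, the label at $(j,s)$ has mean $v_0-2\tau s\sigma_j$ in both groups. Under $D_0$, it has mean $v_0$.

For small $c$, all of these means lie in $[0,1]$ and $3\tau\lambda H_\lambda\le1$. Since $v_0\in[1/3,1/2]$, the distributions form an $(M,6\tau)$-cube.

*Each $D_\sigma$ is realizable.* Predict $v_1$ at $x_0$ and at the covariates with $s=\sigma_j$. The total residual of this level set is $(1-\pi)\eta w'-\frac\pi2\tau w'=0$. At the other covariates, predict their label mean $v_0+2\tau$.

*The baseline is at most $\Delta$.* The predictor $\mathbb E_\sigma[y\mid x]$ has zero residual except at $x_0$, where it predicts $v_1+\eta$. That covariate contributes $(1-\pi)\eta(w'-w)$, whose $\ell_\infty$ norm is $\Delta$.

*A certificate for $D_0$.* Let $\theta=(w_2,-w_1)/d$ and $\phi=(-w_2',w_1')/d$. Then
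$$\theta\cdot w=\phi\cdot w'=0,\qquad\theta\cdot w'=\phi\cdot w=1,\qquad\|\theta\|_1=\|\phi\|_1=1/|d| .$$
The bin $J=[v_0-1/\lambda,v_0)$ contains $v_1$. Set $\Theta(v)=\theta$ for $v\in J$. For $v$ in any other bin $I$, set
$$\Theta(v)=\mathrm{sign}(v_1-v)\,\frac{\eta}{\mathrm{dist}(v_1,I)}\,\phi .$$

At $x_0$, the residual is $(v_1-v)w+\eta w'$. Its inner product with $\Theta(v)$ equals $\eta$ on $J$ and is at least $\eta$ elsewhere. At every other covariate, the residual under $D_0$ is $(v_0-v)w'$. Its inner product with $\Theta(v)$ is positive on $J$ and zero elsewhere. By Fact 3.1, every predictor $p$ satisfies
$$\mathbb E_0f_p\ge(1-\pi)\eta=\Delta/|d|.$$

The bin just above $J$ is at distance $\tau$ from $v_1$, and the $k$-th bin beyond that one is at distance at least $k/\lambda$. The $k$-th bin below $J$ is at distance $k/\lambda-\tau\ge k/(2\lambda)$. Hence
$$\|\Theta\|\le\frac{1+\eta(1/\tau+3\lambda H_\lambda)}{|d|}\le\frac{1+2\eta/\tau}{|d|}=\frac1{(1-\pi)|d|}=:Z .$$

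*Transfer to $D_\sigma$.* Let $\kappa=\gamma\pi|d|/48$, so that $6\tau\kappa=\gamma\Delta/4$. For small $c$, Lemma 3.3 applies to the algorithm that runs the learner to obtain $p$ and outputs $f_p$. Since $\|f_p\|_2\le Z$, with the stated probability,
$$Z\,\mathrm{err}_\lambda(p;D_\sigma)\ge\mathbb E_\sigma f_p\ge\frac\Delta{|d|}-\frac{\gamma\Delta}4Z=Z\Delta\Big(1-\frac{3\gamma}4\Big).\qquad∎$$

When $w'=(1,0)$, the group is uncertain only at $x_0$. The learner must nevertheless estimate label means across the rest of the domain.

## 5 A Dichotomy for Membership Models

We now turn to arbitrary overlapping groups.

### 5.1 Decoupled Models

**Theorem 5.1.** Let $\Omega$ be decoupled, and let $D$ be an $\Omega$-distribution with $B_{\rm ma}(D)=0$. Then $B_{\rm dis}(D)=0$. In particular, $O(\ln(m\lambda/\delta)/\varepsilon^2)$ samples suffice to reach $\mathrm{err}_\lambda\le\varepsilon$ with probability $1-\delta$ on every realizable $\Omega$-distribution.

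*Proof.* Let $h$ be exactly multi-accurate. Covariates with $w(x)=0$ belong to no group and can be ignored. Every other class has the form $X_\ell=\{x:0\ne w(x)\in\ell\}$ for a line $\ell$. The vectors
$$r_\ell=\mathbb E\big[(y-h(x))\,1[x\in X_\ell]\,z\big]\in E_\ell$$
sum to zero. Thus $r_\ell$ also lies in $\sum_{\ell'\ne\ell}E_{\ell'}$, and Definition 2.4 gives $r_\ell\in\ell$.

The vector $\mathbb E[h(x)1[x\in X_\ell]z]=\mathbb E[h(x)1[x\in X_\ell]w(x)]$ lies in $\ell$ as well. Therefore
$$\mathbb E\big[y\,1[x\in X_\ell]\,z\big]=\mu_\ell\ \mathbb E\big[1[x\in X_\ell]\,z\big]$$
for some scalar $\mu_\ell$, which we can take in $[0,1]$ because $0\le yz\le z$. The predictor equal to $\mu_\ell$ on $X_\ell$ has zero total residual on each class. So $B_{\rm dis}(D)=0$, and Theorem 4.1 applies. ∎

### 5.2 Coupled Models

A coupled model supplies residuals that cancel across types. We shift each residual along the mean of its type so that the cancellation is lost, and so that all the shifted residuals are orthogonal to one positive vector. A certificate can then use that vector to penalize any prediction that moves away from $v_0$.

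**Lemma 5.2.** Let $\Omega$ be coupled. There are types $\omega_1,\dots,\omega_r\in\Omega$ with nonzero means $w_1,\dots,w_r$, vectors $e_a\in E_{\omega_a}$, scalars $\alpha_a$, and a vector $\chi$ with positive coordinates, such that the vectors $\rho_a=e_a+\alpha_aw_a$ satisfy
$$\sum_ae_a=0,\qquad\chi\cdot\rho_a=0\ \text{ for all }a,\qquad U:=\sum_a\rho_a\ne0 .$$

*Proof.* By Definition 2.4, there are distinct lines $\ell_0,\dots,\ell_k$, each spanned by the mean of a type, and vectors $\bar e_j\in E_{\ell_j}$ such that $\sum_j\bar e_j=0$ and $\bar e_0\notin\ell_0$. Write each $\bar e_j$ as a finite sum of vectors $e_a\in E_{\omega_a}$ with $0\ne w_a\in\ell_j$. Let $\bar w_j$ be a nonnegative vector that spans $\ell_j$.

For any positive $\chi$ we have $\chi\cdot w_a>0$. The choice $\alpha_a=-(\chi\cdot e_a)/(\chi\cdot w_a)$ gives $\chi\cdot\rho_a=0$ and
$$U=\sum_a\alpha_aw_a=-\sum_{j=0}^k\frac{\chi\cdot\bar e_j}{\chi\cdot\bar w_j}\,\bar w_j .$$
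After clearing denominators, it suffices to find a positive $\chi$ at which the polynomial map
$$F(\chi)=\sum_{j=0}^k\bar w_j\,(\chi\cdot\bar e_j)\prod_{j'\ne j}(\chi\cdot\bar w_{j'})$$
is nonzero. On the hyperplane $\chi\cdot\bar w_0=0$, only the term $j=0$ survives. None of its linear factors vanishes identically on that hyperplane, because none of $\bar e_0,\bar w_1,\dots,\bar w_k$ lies in $\ell_0$. So $F$ is not the zero polynomial, and it cannot vanish on the whole open positive orthant. ∎

**Theorem 5.3.** Let $\Omega$ be coupled. There is a constant $c=c(\Omega)>0$ such that the following hold for all $\lambda\ge2$, $N\ge1/c$ and $0<\varepsilon\le c/(\lambda\ln\lambda)$.

(a) Some $\Omega$-distribution has $B_{\rm ma}=0$ and $B_{\rm mm}>\varepsilon$.

(b) Consider a learner that uses at most $cN/\varepsilon^2$ samples, $cN$ bits of advice and $e^{cN}$ statistical queries of tolerance $\varepsilon/16$. On some realizable $\Omega$-distribution, its output has $\mathrm{err}_\lambda>\varepsilon$ with probability at least $1-2e^{-cN}$.

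*Proof.* Take the objects of Lemma 5.2. Since $e_a$ lies in the span of the support of $\omega_a$, there is a real function $\beta_a$ on that support with $e_a=\mathbb E_{z\sim\omega_a}[\beta_a(z)z]$. Let $\Lambda\ge1$ bound all $|\alpha_a|$ and $|\beta_a(z)|$. Choose $K>0$ so that
$$K\,\chi\cdot w_a\ge\max\{|U\cdot w_a|,\ |U\cdot\rho_a|\}\quad\text{for all }a.\tag{3}$$
Put $Z=2\|U\|_1+4K\|\chi\|_1$. These constants depend only on $\Omega$. Let $\tau=3rZ\varepsilon/\|U\|_2^2$. For small $c$ we have $\tau\le1/(24\Lambda)$ and $\tau\lambda H_\lambda\le1$.

> **Construction.** Let $M=\lfloor N/(2r)\rfloor$. The covariate is uniform on triples $(a,j,s)\in[r]\times[M]\times\{\pm1\}$ and has type $\omega_a$. Under $D_\sigma$,
> $$\Pr(y=1\mid(a,j,s),z)=\begin{cases}v_0+2\tau\beta_a(z)&\text{if }s=\sigma_j,\\ v_0+2\tau\alpha_a&\text{otherwise.}\end{cases}$$
> Under $D_0$, this probability is the average of the two cases, $v_0+\tau(\beta_a(z)+\alpha_a)$.

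All of these probabilities lie in $[1/4,3/4]$. The probability under $D_\sigma$ differs from that under $D_0$ by $\sigma_js\tau(\beta_a(z)-\alpha_a)$. The distributions therefore form an $(M,8\Lambda\tau)$-cube.

*Each $D_\sigma$ is realizable.* Predict $v_0$ wherever $s=\sigma_j$. The total residual of these covariates is $\frac1{2r}\sum_a2\tau e_a=0$. At every other covariate, predict $v_0+2\tau\alpha_a$, which makes its residual zero.

*A certificate for $D_0$.* Under $D_0$, the residual of $v$ at $(a,j,s)$ is
$$\mathrm{res}_a(v)=(v_0-v)w_a+\tau\rho_a.$$
Let $\iota(v)=1$ if $v<v_0$, and $\iota(v)=-1$ otherwise. This sign is constant on each bin. Each bin is at distance $k/\lambda$ from $v_0$ for an integer $k\ge0$, and each $k$ occurs at most twice. On a bin at distance $k/\lambda$, set
$$\Theta(v)=\begin{cases}U+\iota(v)K\chi&\text{if }k=0,\\[2pt] \iota(v)\dfrac{K\tau\lambda}{k}\,\chi&\text{if }k\ge1.\end{cases}$$
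Then $\|\Theta\|\le2\|U\|_1+2K\|\chi\|_1(1+\tau\lambda H_\lambda)\le Z$.

We now use $\chi\cdot\rho_a=0$ and (3). For $k=0$,
$$\Theta(v)\cdot\mathrm{res}_a(v)=(v_0-v)\,U\cdot w_a+|v_0-v|\,K\chi\cdot w_a+\tau U\cdot\rho_a\ge\tau U\cdot\rho_a .$$
For $k\ge1$,
$$\Theta(v)\cdot\mathrm{res}_a(v)=\frac{K\tau\lambda}k\,|v_0-v|\ \chi\cdot w_a\ge\tau K\chi\cdot w_a\ge\tau U\cdot\rho_a .$$
Averaging over $a$, every predictor $p$ satisfies
$$\mathbb E_0f_p\ge\tau\|U\|_2^2/r=3Z\varepsilon .$$

By Fact 3.1, $B_{\rm mm}(D_0)\ge3\varepsilon$. The predictor $h(a,j,s)=v_0+\tau\alpha_a$ has residuals $\tau e_a$ under $D_0$, and these sum to zero. So $B_{\rm ma}(D_0)=0$, which proves (a).

*Transfer to $D_\sigma$.* Define $\kappa$ by $8\Lambda\tau\kappa=\varepsilon/16$. It depends only on $\Omega$. For small $c$, Lemma 3.3 applies to $f_p$, where $p$ is the learner's output. With the stated probability,
$$Z\,\mathrm{err}_\lambda(p;D_\sigma)\ge\mathbb E_\sigma f_p\ge3Z\varepsilon-Z\varepsilon/16>Z\varepsilon .$$
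This proves (b). ∎

Together with Fact 2.5, this shows that every coupled model has realizable sample complexity $\Theta(N/\varepsilon^2)$. The range of $\varepsilon$ is optimal up to the factor $\ln\lambda$, since error $1/\lambda$ requires no data.

The theorem also bounds oracle complexity. A learner with at most $cN/\varepsilon^2$ samples needs more than $e^{cN}/(m\lambda)$ calls to the $\varepsilon/8$-accurate oracle used in [HJZ23]. Even with an exact oracle, the number of calls must be at least of order $N/\ln(m\lambda)$.

## 6 Other Calibration Notions

**Expected calibration error.** The quantity $\max_i\mathbb E\big|\mathbb E[(y-h(x))z_i\mid h(x)]\big|$ dominates $\mathrm{err}_\lambda$ and vanishes for perfect predictors. The proof of Fact 2.5 also applies to it. For every coupled model, its realizable sample complexity is therefore $\Theta(N/\varepsilon^2)$.

**Low-degree multicalibration.** Our certificates are discontinuous at a bin edge, but the dependence on $N$ does not come from binning. Consider degree-two multicalibration [GKSZ22], given by $\Psi=\{v\mapsto1,\ v\mapsto v\}$. It adds just one smooth constraint per group to multi-accuracy. Theorems 4.1 and 5.1 give a domain-independent bound for decoupled models, and coupled models remain hard.

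**Theorem 6.1.** Let $\Omega$ be coupled. There is a constant $c=c(\Omega)>0$ such that the following holds for $N\ge1/c$ and $0<\varepsilon\le c$. For every learner that uses at most $cN/\varepsilon$ samples, there is a realizable $\Omega$-distribution on which its degree-two error exceeds $\varepsilon$ with probability at least $1-2e^{-cN}$.

*Proof.* Use the cube of Theorem 5.3, with a value $\tau\le1/(24\Lambda)$ to be chosen below. Let $G=\|U\|_2^2/(2r)$, and choose $K'$ so that $K'\chi\cdot w_a\ge G+(U\cdot w_a)^2/(4G)$ for all $a$. Take the certificate
$$\Theta(v)=U+\frac{K'}\tau(v_0-v)\chi .$$
For a constant $C=C(\Omega)$, we have $\|\Theta\|\le C/\tau$ and $\|\Theta(v)\|_1\le C(1+|v_0-v|/\tau)$.

By the AM–GM inequality, $|(v_0-v)\,U\cdot w_a|\le G\tau+(v_0-v)^2(U\cdot w_a)^2/(4G\tau)$. Hence
$$\begin{aligned}\Theta(v)\cdot\mathrm{res}_a(v)&=\tau U\cdot\rho_a+(v_0-v)\,U\cdot w_a+\frac{K'}\tau(v_0-v)^2\,\chi\cdot w_a\\&\ge\tau U\cdot\rho_a-G\tau+\frac G\tau(v_0-v)^2 .\end{aligned}$$
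Let $\nu^2=\mathbb E_{x,\,h\sim p}(v_0-h(x))^2$. Averaging the last display, and applying Jensen's inequality to the bound on $\|\Theta(v)\|_1$, gives
$$\mathbb E_0f_p\ge G(\tau+\nu^2/\tau),\qquad\|f_p\|_2\le C(1+\nu/\tau).$$

Apply Lemma 3.3 with $\kappa=G/(32\Lambda C)$. Since $\nu\le\tau+\nu^2/\tau$, the deviation in (1) is at most
$$8\Lambda\kappa C(\tau+\nu)\le\tfrac G2(\tau+\nu^2/\tau).$$
Thus $\mathbb E_\sigma f_p\ge G\tau/2$, and by Fact 3.1 the error is at least $G\tau^2/(2C)$. Taking $\tau^2=4C\varepsilon/G$ makes this equal to $2\varepsilon$. The lemma permits $\kappa^2M/(768\Lambda^2\tau^2)$ samples, which is at least $cN/\varepsilon$ for small $c$. ∎

We leave open whether the degree-two rate is $N/\varepsilon^2$ for every coupled model.

**Predictors that depend only on membership probabilities.** The definition in [HJZ23] also requires $h(x)$ to be a function of $w(x)$. The predictors of Theorem 4.1 have this property, and our lower bounds allow arbitrary outputs. The perfect predictors in our constructions do not have the property, but one more group supplies it.

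In Theorem 4.2, split each covariate $x\ne x_0$ into two twins of equal mass. Add a third group that is independent of everything else given the covariate. Its probability is $\frac12$ at $x_0$ and $\frac12\pm b_x$ on the twins of $x$, for distinct numbers $b_x\in(0,\frac12)$. Now $w$ is injective, so every predictor is a function of $w$.

On each level set of the perfect predictor, the new group's residual is half the sum of the two original residuals, and so is zero. The cube parameters and the certificate are unchanged. The lower bound thus holds for three groups even when the perfect predictor must depend only on membership probabilities.
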